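# Controlling Epidemic Spread on Trees Is NP-Hard Under Independent, Nearly Exponential Immunization Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang, Lee, and Eun gave a $(1-1/e)$-approximation for choosing $k$ nodes of an $n$-node tree to vaccinate, when all vaccines take effect after one shared random delay. In that model a known dynamic program finds the optimum. We show that this improvement does not extend to independent, identically distributed delays.

Fix any $\kappa>1$, and let the delay law be part of the input, with a hazard rate that varies by a factor of at most $\kappa$. Even on caterpillars with one source, a $(1-n^{-c})$-approximation is NP-hard for every fixed $c>0$. Under the Exponential Time Hypothesis, the optimum cannot be found in time $f(k)n^{o(k)}$. We also show that the worst-case ratio of the greedy algorithm is exactly $1-(1-1/k)^k$, already for independent exponential delays. Finally, we give approximation schemes showing that the hardness extends neither to a constant factor nor to $\kappa=1$, unless NP has quasi-polynomial algorithms.

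## I. Introduction

A vaccine or a software patch protects a node only if it takes effect before the infection arrives. Li, Huang, Lee, and Eun [1] studied this race for the susceptible-infected (SI) model on a tree. They derived the expected number of saved nodes, proved it monotone and submodular, and obtained a greedy $(1-1/e)$-approximation from [2]. They motivated the greedy algorithm by the $\Theta(n^k)$ cost of exhaustive search.

**Prior Work and Motivation:** In [1], one random delay is shared by all vaccines. The fate of a node then depends only on its nearest vaccinated ancestor. This is the structure of cache placement and of the $k$-median problem on directed trees, which dynamic programming solves exactly [3], [4]. The single-source guarantee of [1] can therefore be raised to 1 by known methods, as we recall in Section IV.

Different machines, however, finish patching at different times. When each node has its own delay, a vaccine can succeed although a deeper one fails, and all vaccinated ancestors matter. The greedy guarantee survives, and we ask how far it can be improved.

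We know of no earlier hardness result or approximation scheme for this version. The firefighter problem on trees is NP-hard [5] and has an approximation scheme [6], but it has a separate budget for each round. The factor $1-1/e$ has been improved for coverage problems of bounded VC dimension with small $k$ [7], and for those of linear shallow cell complexity [8]. Neither property holds here, since any subset of the vaccines on a path may be the successful ones.

**Our Contributions:** All results concern one source and independent, identically distributed (i.i.d.) delays.

- First, we prove that the problem is NP-hard and has no fully polynomial approximation scheme unless P = NP. This holds on unweighted caterpillars, for input delay laws whose hazard rate is arbitrarily close to constant.
- Second, on the same instances, we show that the exponent of exhaustive search is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).
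- Third, we show that the classical greedy guarantee is tight for every budget, even with exponential delays.
- Finally, we give approximation schemes for exponential delays, for hazard rates of bounded ratio, and for arbitrary laws. The last two assume that the relevant probabilities can be evaluated, and the last runs in quasi-polynomial time.

The main idea is to store a graph in the autocorrelation of the cumulative hazard of the delay. Representing edges by the differences of a Sidon set is a known device; see, e.g., [9]. Our greedy example realizes the classical tight pattern for maximum coverage. Our third scheme uses the sliding-window counters of [10], [11].

## II. Notation and Problem Formulation

Let $G=(V,E)$ be a tree with $n$ nodes, rooted at the source of infection. Node $i$ has depth $d_i$, a set $A_i$ of proper ancestors, and $n_i$ proper descendants. We scale time so that the infection rate is 1. Along a path from the root, an unhindered infection reaches depth $d$ at time $Z_d=X_1+\dots+X_d$, where the $X_j$ are independent exponential variables of mean 1.

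A set $S$ is vaccinated at time 0. We exclude the source, whose vaccination has no effect. Each $i\in S$ has its own delay $\tau_i$. The delays are independent copies of a nonnegative variable $\tau$, and are independent of the infection times. Node $x$ is *saved* if $\tau_i<Z_{d_i}$ for some $i\in S\cap A_x$. As in [1], a vaccine is credited with the descendants of its node.

Let $H(z)=-\ln\mathbb P\{\tau\ge z\}$ be the cumulative hazard, and let $\psi(y)=1-e^{-y}$. For a set $T$ of depths, put

$$Y_T=\sum_{d\in T}H(Z_d),\qquad p(T)=\mathbb E\,\psi(Y_T).$$

Conditioning on the infection times shows that the expected number of saved nodes is

$$r(S)=\sum_{x\in V}p\big(\{d_i:i\in S\cap A_x\}\big).\tag{1}$$

Our problem is

$$\mathcal P_{\rm ind}:\qquad \mathrm{OPT}=\max_{|S|\le k}r(S).$$

For fixed delays and infection times, the number of saved nodes is a coverage function of $S$. Hence $r$ is monotone, submodular, and subadditive.

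A delay law is *$\kappa$-regular* if $H(z)=\int_0^z h$ for a hazard rate $h$ with $\mu_0\le h\le\kappa\mu_0$, for some $\mu_0>0$. The 1-regular laws are the exponential ones. The law is *periodic* if $h$ has an integer period and is constant between consecutive integers. Such a law is given by listing the rational values of $h$ over one period, in unary. A *caterpillar* is a path with leaves attached.

We reduce from MULTICOLORED INDEPENDENT SET. Its input is a graph $\Gamma$ on $\nu$ vertices, partitioned into nonempty classes $V_1,\dots,V_k$. A *solution* is an independent set with one vertex in each class. Deciding whether a solution exists is NP-hard. Under ETH, it cannot be done in time $f(k)\nu^{o(k)}$ for any computable $f$ [12, Ch. 14].

Under ETH it also cannot be done in time $2^{o(\nu)}$. Indeed, 3-SAT with $m$ clauses then has no $2^{o(m)}$ algorithm [13], and it reduces to this problem by taking one class per clause and joining contradictory literals.

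## III. Main Results

We first use the case $k=2$ to explain the reduction. We then construct the delay law and the tree, and prove the lower bounds. We finish with the greedy algorithm.

### A. Reward Function for $k=2$

Let $i$ be an ancestor of $j$, and let $F=\psi\circ H$. Then

$$r(\{i,j\})=n_i\,\mathbb EF(Z_{d_i})+n_j\,\mathbb EF(Z_{d_j})-n_j\,\mathbb E\big[F(Z_{d_i})F(Z_{d_j})\big].$$

With a shared delay, the last expectation would be replaced by $\mathbb EF(Z_{d_i})$. With independent delays, it depends on both depths.

Suppose that both nodes are very deep compared with their distance. Then $Z_{d_i}$ is spread over a long interval, while $Z_{d_j}-Z_{d_i}$ is relatively close to $d_j-d_i$. The last term thus measures an autocorrelation at lag $d_j-d_i$. We will make it slightly larger at exactly the lags that represent edges of $\Gamma$.

### B. Encoding a Graph in the Delay Law

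Fix $\kappa>1$ and a rational $\delta\in(0,1)$ with $(1+\delta)/(1-\delta)\le\kappa$. Number the vertices of $\Gamma$ as $1,\dots,\nu$ so that $V_1,\dots,V_k$ are consecutive intervals. We may assume that $\nu$ is large. Implied constants depend only on $\delta$. Set

$$B=3\nu^3,\quad Q=3B\nu^2,\quad \ell=4\nu^{20},\quad P=Q\ell,\quad D=P^3,\quad \mu=D^{-4}.$$

We make no attempt to optimize these exponents. For each vertex $v$, let

$$b_v=2\nu v^2+v,\qquad y_v=\ell b_v,\qquad d_v=D+y_v.$$

Thus $y_v\le\ell B<P$. The differences $b_v-b_u$ with $u<v$ lie in $[1,B)$. They are distinct, because the residue modulo $2\nu$ determines $v-u$, and the quotient then determines $v+u$.

Number the edges of $\Gamma$ as $0,1,2,\dots$. If edge number $t$ is $uv$ with $u<v$, *mark* all integers congruent modulo $Q$ to $3Bt$ or to $3Bt+b_v-b_u$. Marks from different edges or different periods are more than $B$ apart.

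Let $w$ be the continuous function on $[0,\ell]$ with $w(0)=0$ and slopes $+1,-1,+1$ on $[0,\ell/4]$, $[\ell/4,3\ell/4]$, and $[3\ell/4,\ell]$. Then $w(\ell)=0$, $\int w=0$, and $\int w^2=\ell^3/48$.

On $[j\ell,(j+1)\ell]$, let $g(z)=w(z-j\ell)$ if $j$ is marked, and $g(z)=0$ otherwise. The function $g$ has period $P$ and mean zero. It is 1-Lipschitz, and $|g|\le\ell/4$. We define the delay law by

$$H(z)=\mu\varphi(z),\qquad \varphi(z)=z+\delta g(z).$$

Its hazard rate takes values in $\{\mu(1-\delta),\mu,\mu(1+\delta)\}$, so the law is periodic and $\kappa$-regular.

Write $\varphi_v=\varphi(Z_{d_v})$, and put

$$R(t)=\frac1P\int_0^P g(z)g(z+t)\,dz,\qquad J=\frac{\delta^2\ell^2}{48Q}=\Theta(\nu^{35}).$$

**Lemma 1.** *For $d\ge D$ we have $\mathbb E\varphi(Z_d)=d\pm e^{-\Omega(P)}$. For every vertex $v$ and every $u<v$,*

$$\mathbb E\varphi_v^2=d_v(d_v+1)+\delta^2R(0)+O(1),$$

$$\mathbb E[\varphi_u\varphi_v]=d_u(d_v+1)+J\,\mathbf 1\{uv\in E(\Gamma)\}+O(\nu^{32}).$$

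*Proof.* Let $\omega_m=2\pi m/P$. The $m$th Fourier coefficient of the law of $Z_d$ modulo $P$ has modulus $(1+\omega_m^2)^{-d/2}$. For $d\ge D$, these moduli sum over $m\ne0$ to at most

$$\xi:=(1+\omega_1^2)^{-(D-2)/2}\sum_{m\ne0}\omega_m^{-2}=e^{-\Omega(P)}.$$

The density of $Z_d$ modulo $P$ is therefore within $\xi/P$ of $1/P$. Consequently, every bounded function $\Phi$ of period $P$ satisfies

$$\Big|\mathbb E\Phi(Z_d)-\frac1P\int_0^P\Phi\Big|\le\xi\sup|\Phi|.\tag{2}$$

Taking $\Phi=g$ proves the first claim.

Now let $D\le d\le d'\le2D$, and expand $\varphi(Z_d)\varphi(Z_{d'})$. The main term is $\mathbb E[Z_dZ_{d'}]=d(d'+1)$.

For the mixed terms, exchangeability gives $\mathbb E[Z_d\mid Z_{d'}]=(d/d')Z_{d'}$. The Erlang density gives $\mathbb E[Z_dg(Z_d)]=d\,\mathbb Eg(Z_{d+1})$. Hence

$$\mathbb E[Z_d\,g(Z_{d'})]=d\,\mathbb Eg(Z_{d'+1}),$$

$$\mathbb E[g(Z_d)Z_{d'}]=d\,\mathbb Eg(Z_{d+1})+(d'-d)\,\mathbb Eg(Z_d).$$

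Both are $O(D\ell\xi)$ by (2).

For the last term, condition on $Z_{d'}-Z_d$, which is independent of $Z_d$. Then (2) gives

$$\mathbb E[g(Z_d)g(Z_{d'})]=\mathbb ER(Z_{d'}-Z_d)+O(\ell^2\xi).$$

Taking $d=d'=d_v$ proves the second claim.

For $u<v$, the variable $Z_{d_v}-Z_{d_u}$ has mean and variance $y_v-y_u\le\ell B$. Since $R$ is $(\ell/4)$-Lipschitz,

$$\big|\mathbb ER(Z_{d_v}-Z_{d_u})-R(y_v-y_u)\big|\le\frac\ell4\sqrt{\ell B}=O(\nu^{32}).$$

Finally, $R(y_v-y_u)$ equals $\ell^3/(48P)$ times the number of residues $j$ modulo $Q$ for which both $j$ and $j+b_v-b_u$ are marked. Since the differences are distinct, this number is 1 if $uv$ is an edge and 0 otherwise. ∎

### C. The Tree and Its Reward Function

We next choose descendant counts that force one vaccine into each class and make the choices within a class nearly tie. Define the lines

$$L_j(y)=(k-j)y+a_j\quad(1\le j\le k),\qquad a_1=0,\quad a_{j+1}=a_j+1+\max_{v\in V_j}y_v.$$

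The integer $L_{j+1}(y_v)-L_j(y_v)$ is positive if $v\in V_1\cup\dots\cup V_j$, and negative otherwise. So for $v\in V_j$, the minimum of $L_i(y_v)$ is attained only at $i=j$.

Take any integer $N\ge D^7$, and set

$$\beta_v=\frac{y_v}2+\min_iL_i(y_v)\in[0,kP],\qquad n_v=\Big\lfloor\frac{N(1+\mu\beta_v)}{d_v}\Big\rfloor.$$

The tree contains a path from the source to depth $d_\nu$. We identify $v$ with the path node at depth $d_v$ and call it a *candidate*. Attach $n_\nu$ leaves to candidate $\nu$. Attach $n_v-n_{v+1}-(d_{v+1}-d_v)$ leaves to each candidate $v<\nu$. These numbers are positive, because

$$n_v-n_{v+1}\ge\frac N{4D^2}-\frac N{D^4}-1>P.$$

Candidate $v$ now has exactly $n_v$ descendants, and the caterpillar has between $N/(2D)$ and $N$ nodes.

**Lemma 2.** *If $\Gamma$ has a solution, then every set $S$ with $|S|\le k$ and $r(S)\ge(1-D^{-5})\,\mathrm{OPT}$ is a solution.*

*Proof.* **Part I: sets of $k$ candidates.** Let $S=\{v_1<\dots<v_k\}$, and let $Y_j=\mu\sum_{i\le j}\varphi_{v_i}$. By (1),

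$$r(S)=\sum_{j=1}^k n_{v_j}\,\mathbb E\big[\psi(Y_j)-\psi(Y_{j-1})\big].$$

For $y\ge0$ we have $|\psi(y)-y+y^2/2|\le y^3/6$. Since $0\le\varphi(z)\le2z$, we also have $\mathbb EY_j^3=O(\mu^3k^3D^3)$. Define

$$U_j=\frac1{d_{v_j}}\Big(\frac12\mathbb E\varphi_{v_j}^2+\sum_{i<j}\mathbb E[\varphi_{v_i}\varphi_{v_j}]\Big)=O(kD).$$

The first claim of Lemma 1 then gives

$$\begin{aligned}
\frac{r(S)}{N\mu}&=\sum_{j=1}^k\big(1+\mu\beta_{v_j}+O(D/N)\big)\big(1-\mu U_j+O(\mu^2k^3D^2)\big)\\
&=k-\mu\sum_{j=1}^k(U_j-\beta_{v_j})+O(\mu/D).
\end{aligned}\tag{3}$$

The last step uses $N\ge D^7$, $\mu=D^{-4}$, and $k^4\le D$.

We have $1/d_v=1/D+O(P/D^2)$ and $d_u/d_v=1+O(P/D)$. Also $P=O(\nu^{25})$, and both $R(0)$ and $J$ are at most $P^2$. Lemma 1 therefore yields

$$\frac{\mathbb E\varphi_v^2}{2d_v}=\frac{D+1+y_v}2+\frac{\delta^2R(0)}{2D}+O(1/D),$$

$$\frac{\mathbb E[\varphi_u\varphi_v]}{d_v}=D+1+y_u+\frac{J\,\mathbf 1\{uv\in E(\Gamma)\}+O(\nu^{32})}{D}.$$

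In $\sum_jU_j$, the coefficient of $y_{v_j}$ is thus $\frac12+k-j$. Let $m(S)$ be the number of edges of $\Gamma$ inside $S$, and let

$$\pi(S)=\sum_{j=1}^k\Big(L_j(y_{v_j})-\min_iL_i(y_{v_j})\Big).$$

Substituting in (3) and using $k\le\nu$, we obtain

$$\frac{r(S)}{N\mu}=k-\mu\Big(C+\pi(S)+\frac{J\,m(S)+O(\nu^{34})}{D}\Big),\tag{4}$$

where $C=O(k^2D)$ does not depend on $S$.

The quantity $\pi(S)$ is a nonnegative integer, and it vanishes exactly when $v_j\in V_j$ for all $j$. So $\pi(S)+Jm(S)/D$ is zero for a solution, and at least $J/D$ for any other set of $k$ candidates. Recall that $J=\Theta(\nu^{35})$. In units of $N\mu$, every solution therefore beats every such non-solution by at least $\mu J/(2D)$.

**Part II: all other sets.** Leaves have zero reward. A path node $x$ satisfies $r(\{x\})\le\mu n_x\,\mathbb E\varphi(Z_{d_x})$. For a candidate, this is at most $N\mu(1+O(\mu kP))$.

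Suppose that the path node $x$ is not a candidate, and let $v$ be the first candidate below it. Then $n_x\le n_v+2D$. Since $\varphi$ is increasing,

$$\mathbb E\varphi(Z_{d_x})\le\mathbb E\varphi(Z_{d_v-1})\le d_v-\tfrac12.$$

Hence

$$\frac{r(\{x\})}{N\mu}\le\Big(1+\mu kP+\frac{4D^2}N\Big)\Big(1-\frac1{4D}\Big)\le1-\frac1{5D}.$$

By subadditivity, a set of at most $k$ nodes that does not consist of $k$ candidates has $r(S)/(N\mu)\le k-1/(6D)$. By (4), a solution has value $k-O(D^{-2})$ in these units. The gap is again at least $\mu J/(2D)$.

Finally, $\mathrm{OPT}/(N\mu)\le2\nu$. Every non-solution therefore loses at least a fraction $\mu J/(4\nu D)>D^{-5}$ of OPT. ∎

### D. Lower Bounds

**Theorem 1.** *Fix $\kappa>1$ and $c>0$. Consider $\mathcal P_{\rm ind}$ on caterpillars, with a periodic $\kappa$-regular delay law given in the input.*

1. *Finding a feasible $S$ with $r(S)\ge(1-n^{-c})\,\mathrm{OPT}$ is NP-hard. In particular, there is no fully polynomial approximation scheme unless P = NP.*
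2. *Under ETH, such a set cannot be found in time $f(k)n^{o(k)}$ for any computable $f$.*
3. *Under ETH, no $(1-\varepsilon)$-approximation scheme runs in time $n^{O(\varepsilon^{-1/400})}$.*

*Proof.* Take $N=D^{7+\lceil5/c\rceil}$, so that $n^{-c}\le D^{-5}$. The tree and the unary description of the law can be constructed in time polynomial in $\nu$, and the budget equals the number of classes. By Lemma 2, we can decide whether $\Gamma$ has a solution by checking whether the returned set is one. This proves the first two claims.

For the third, take $\varepsilon=D^{-5}=\Theta(\nu^{-375})$. The scheme would decide the instance in time $2^{O(\nu^{375/400}\log\nu)}=2^{o(\nu)}$. ∎

### E. Greedy Algorithm

The greedy algorithm adds, $k$ times, a node with the largest marginal gain in (1).

**Theorem 2.** *For every $k$, the infimum over instances of $\mathcal P_{\rm ind}$ of the ratio of the greedy reward to OPT is $1-(1-1/k)^k$. The same holds when only exponential delays, of arbitrary rate, are allowed.*

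*Proof.* The greedy algorithm attains at least this ratio for every monotone submodular function that vanishes on the empty set [2]. This also settles $k=1$.

Let $k\ge2$. Fix $\theta\in(1/k,1)$, and put $\alpha=-\ln(1-\theta)$. Take a path, the *stem*, from the source to depth $L$. Continue it by $k$ disjoint branches to depth $L^2$, and attach $M$ leaves to the end of each branch. Let the delays be exponential with rate $\mu=\alpha/L$.

For fixed $L$, divide all gains by $M$ and let $M\to\infty$, so that only the leaves count. Suppose that the $t<k$ deepest stem nodes have been chosen, and let $T$ be their set of depths. An unchosen stem node at depth $d$ has limiting gain

$$k\,\mathbb E\big[e^{-Y_T}(1-e^{-\mu Z_d})\big],$$

which increases strictly with $d$. Any node off the stem has limiting gain at most $\mathbb Ee^{-Y_T}$.

As $L\to\infty$, we have $\mu Z_{L-j}\to\alpha$ in probability for each fixed $j$. The best stem gain thus tends to $k\theta(1-\theta)^t$, while $\mathbb Ee^{-Y_T}$ tends to the smaller value $(1-\theta)^t$.

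For large $L$ and then large $M$, the greedy algorithm therefore chooses the $k$ deepest stem nodes. Its reward is $kM(1-(1-\theta)^k+o(1))$. Vaccinating the $k$ branch ends gives $kM(1-o(1))$. Letting $\theta\downarrow1/k$ completes the proof. ∎

## IV. Discussions on Tightness of the Lower Bounds

Theorem 1 has an inverse-polynomial gap and requires $\kappa>1$. We now show that neither restriction can be removed, under standard assumptions.

### A. Dynamic Programming over Summaries

An *$\eta$-summary* is a map $\sigma$ on the sets $T\subseteq\{1,\dots,n\}$ with $|T|\le k$ that has three properties:

- The value $\sigma(T)$ includes $|T|$.
- For $d>\max T$, the value $\sigma(T\cup\{d\})$ is computable in polynomial time from $\sigma(T)$ and $d$.
- If $\sigma(T)=\sigma(T')$, then $p(T')\ge(1-\eta)p(T)$.

We count an evaluation of $H(d)$ or $p(T)$ as one step, and return to this point in Section IV-C.

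**Lemma 3.** *An $\eta$-summary with at most $K$ values gives a $(1-\eta)^2$-approximation in time polynomial in $n$ and $K$.*

*Proof.* Enumerate the values of $\sigma$ by considering the depths $1,\dots,n$ in order, and keep one representative set for each value. Let $\hat p(\sigma)$ be the value of $p$ on that representative. Using $\hat p$ in (1) gives a function $\hat r$ with $(1-\eta)r\le\hat r\le r/(1-\eta)$. It suffices to maximize $\hat r$.

Let $W(x,\sigma,b)$ be the largest contribution to $\hat r$ from the subtree of $x$, when this subtree receives at most $b$ vaccines and the vaccinated proper ancestors of $x$ have summary $\sigma$. Node $x$ itself contributes $\hat p(\sigma)$. If $x$ is not vaccinated, its children inherit $\sigma$ and share $b$ vaccines. Otherwise, they inherit the summary updated by $d_x$ and share $b-1$ vaccines. In each case, the best division is found by processing the children one at a time. This computes $W$ from the leaves upward. ∎

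Under the shared delay of [1], formula (1) holds with $p(T)=\mathbb P\{\tau<Z_{\max T}\}$. Then $(|T|,\max T)$ is a 0-summary, and Lemma 3 becomes the known exact dynamic program [3], [4].

### B. Three Approximation Schemes

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Given evaluations of $H$ and $p$, a $(1-\varepsilon)$-approximation to $\mathcal P_{\rm ind}$ on any tree can be found in time*

1. *$n^{O(\log^2(1/\varepsilon))}$ for exponential delays;*
2. *$2^{O(\kappa^2/\varepsilon^2)}n^{O(1)}$ for $\kappa$-regular delays, with $\mu_0$ and $\kappa$ given;*
3. *$n^{O(\varepsilon^{-1}\log(2k))}$ for an arbitrary delay law.*

*Proof.* Put $\eta=\varepsilon/2$. In each case we construct an $\eta$-summary and apply Lemma 3.

Let $m=|T|$ and $c_j(T)=|\{d\in T:d\ge j\}|$. Whenever $Y_T$ is finite,

$$Y_T=\sum_{j=1}^{\max T}c_j(T)\big(H(Z_j)-H(Z_{j-1})\big).\tag{5}$$

We also use $\psi((1-\eta)y)\ge(1-\eta)\psi(y)$, which follows from concavity.

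**Case (1): exponential delays of rate $\mu$.** By (5),

$$p(T)=\psi(\Lambda(T)),\qquad \Lambda(T)=\sum_j\ln\big(1+\mu c_j(T)\big).\tag{6}$$

Let $t=\lceil\log_2(2/\eta)\rceil$. Store $m$ and the integers $M_a=\sum_jc_j(T)^a$ for $1\le a\le t$. While $m\le8\ln(1/\eta)$, also store $T$ itself. Adding a depth $d>\max T$ replaces $M_a$ by $d+\sum_{b=1}^a\binom abM_b$, so the summary can be updated. Since $M_a\le n^{a+1}$, it has $n^{O(t^2)}$ values.

Suppose that $T\ne T'$ have the same summary, so that $m>8\ln(1/\eta)$.

First let $\mu m>1/2$. The counts $c_j(T)$ take each of the values $1,\dots,m$, so

$$\Lambda(T)\ge\sum_{i=1}^m\ln\Big(1+\frac i{2m}\Big)\ge\frac m8.$$

The same holds for $T'$, and both probabilities lie in $[1-\eta,1]$.

Now let $\mu m\le1/2$. On $[0,1/2]$, the degree-$t$ Taylor polynomial of $\ln(1+x)$ has relative error at most $2^{-t}$. Substituting it in (6) gives the same number for $T$ and $T'$. Hence $\Lambda(T')\ge(1-2^{1-t})\Lambda(T)\ge(1-\eta)\Lambda(T)$, as required.

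**Case (2): $\kappa$-regular delays.** Let $d_0=\lceil(4\kappa/\eta)^2\rceil$. Let $\hat H_d$ be $H(d)$ rounded down to a multiple of $\mu_0$, so that $\mu_0d\le\hat H_d\le\kappa\mu_0d$. Store $m$, the set $T_0=T\cap[1,d_0]$, and the number $a=\sum_{d\in T\setminus T_0}\hat H_d$. This summary can be updated, and it has $O(2^{d_0}\kappa n^3)$ values.

For $d>d_0$, the Lipschitz bound on $H$ and $\operatorname{Var}Z_d=d$ give

$$\mathbb E|H(Z_d)-\hat H_d|\le\kappa\mu_0\sqrt d+\mu_0\le\tfrac\eta2\hat H_d.$$

Thus $\mathbb E|Y_{T\setminus T_0}-a|\le\eta a/2$.

If $a=0$, the summary determines $T$. Otherwise, concavity gives, for all $y,z\ge0$,

$$|\psi(y+z)-\psi(y+a)|\le|\psi(z)-\psi(a)|\le\frac{\psi(a)}a|z-a|.$$

The number $\tilde p=\mathbb E\psi(Y_{T_0}+a)$ depends only on the summary and is at least $\psi(a)$. Hence $|p(T)-\tilde p|\le\eta\tilde p/2$. Two sets with the same summary therefore have probabilities in ratio at least $(1-\eta/2)/(1+\eta/2)\ge1-\eta$.

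**Case (3): arbitrary delays.** We use the counter of [10], [11]. Write $T=\{t_1<\dots<t_m\}$, and let $q=\lceil2/\eta\rceil$. Store $m$. Store $t_i$ whenever $m-i<q2^{a(i)}$, where $2^{a(i)}$ is the largest power of two dividing $i$.

A discarded index is never needed again, so the summary can be updated. It stores at most $q(1+\log_2k)$ depths, so it has $n^{O(q\log(2k))}$ values.

Let $T$ and $T'$ have the same summary. Fix $j$, and let $c=c_j(T)$. We claim that $c_j(T')\ge(1-\eta)c$. If $c\le q$, the last $c$ depths are all stored, and the claim follows.

Otherwise, take the least $a$ with $q2^a\ge c$, so that $2^a<\eta c$. Some multiple $i$ of $2^a$ lies in $(m-c,\,m-c+2^a]$. The depth $t_i$ is stored and is at least $j$. Thus $c_j(T')\ge m-i+1\ge(1-\eta)c$, which proves the claim.

The two sets have the same maximum, so $Y_T$ and $Y_{T'}$ are finite on the same event. Since $H$ is nondecreasing, (5) gives $Y_{T'}\ge(1-\eta)Y_T$. Hence $p(T')\ge(1-\eta)p(T)$. ∎

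### C. Consequences

For exponential delays of rational rate, (6) gives $p(T)$ exactly as $1-\prod_j(1+\mu c_j(T))^{-1}$. Taking $\varepsilon=n^{-c}$ in Theorem 3(1) gives running time $n^{O(\log^2n)}$. So Theorem 1(1) does not extend to $\kappa=1$ unless NP has quasi-polynomial algorithms.

For periodic $\kappa$-regular laws, $H(d)$ is explicit. It suffices to know $p(T)$ to relative error $O(\varepsilon)$, since this costs only a factor $1-O(\varepsilon)$ in Lemma 3. To compute it, cap each $X_j$ at $\ln(1/\gamma)$ and round it down to a multiple of $\gamma$. This changes $p(T)$ by at most $2\gamma\kappa\mu_0n^2$. For nonempty $T$ we have $p(T)\ge\mu_0/(1+\mu_0)$, so $1/\gamma$ need only be polynomial in the input size and $1/\varepsilon$. The rounded expectation is then computed edge by edge on a grid of polynomial size.

For each fixed $\kappa>1$, the class in Theorem 1 therefore has a polynomial-time approximation scheme, but no fully polynomial one unless P = NP. Under ETH, the best dependence on $\varepsilon$ in a running time of the form $f(\varepsilon)n^{O(1)}$ is $2^{(1/\varepsilon)^{\Theta(1)}}$.

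## V. Conclusion

Single-source vaccination on a tree is exactly solvable when all vaccines share one delay. With i.i.d. delays, an arbitrarily small periodic variation of the hazard rate, given in the input, makes it NP-hard. Under ETH, it also rules out any algorithm with running time $f(k)n^{o(k)}$. The classical guarantee is tight for the greedy algorithm, although hazard rates of bounded ratio admit every fixed ratio below 1 in polynomial time.

Two questions remain open. We do not know whether exact optimization is NP-hard for exactly exponential delays. We also do not know whether the scheme for arbitrary delay laws can be made polynomial.
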